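# Square-Root Laws for Offloading Equilibria of Heterogeneous Devices in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless devices (WDs) that share a mobile edge computing (MEC) server must decide whether to offload without knowing each other's tasks. Yan, Bi, Duan and Zhang derived the symmetric threshold equilibrium of this game for statistically identical WDs with linear delay costs. We extend their theorem to all equilibria of $M$ independent WDs with arbitrary continuous priors and device-specific nondecreasing latency penalties of bounded slope. First, for a fixed server speed and slope bound, one scalar equation predicts the expected load of every equilibrium within $O(\sqrt M)$. We determine the worst-case load gap between two equilibria up to an additive constant. Second, for priors with uniformly bounded Fisher information and densities uniformly below the server's CPU frequency, the equilibrium is unique for penalty slopes up to order $M^{-1/2}$. The usual contraction condition requires the entire cost slope to be $O(M^{-1})$. The order $M^{-1/2}$ is optimal, and we find its exact leading constant for translates of a prior satisfying a smoothness assumption. In the original model, the symmetric equilibrium is the only one if the maximum density is below the CPU frequency, and this bound cannot be relaxed.

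**Index Terms.** Mobile edge computing, computation offloading, Bayesian equilibrium, player-specific congestion games.

## I. Introduction

Mobile applications react to latency in different ways. A control task may tolerate delay until its deadline, whereas a video frame loses value steadily until it becomes useless. When such tasks share one MEC server, the base station (BS) has to predict how many WDs will offload before it can price and cache its service programs.

Yan et al. [1] modeled this interaction as a two-stage game. The BS announces caching decisions and prices in Stage I, and the WDs play a Bayesian subgame in Stage II. Their main result [1, Theorem 1] says that a WD offloads when its valuation net of the price is at least the unique root $\delta^*$ of

$$\delta=\frac{1+(M-1)(1-G(\delta))}{f^c}.\tag{1}$$

Here $G$ is the common distribution function of the net valuation and $f^c$ is the server's CPU frequency.

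This result requires identical priors and linear costs. Its proof also starts from a common threshold, so it determines only the symmetric equilibrium. With different nonlinear costs, each WD responds to a different statistic of the random load, and the equilibrium conditions no longer reduce to one equation. This leads to our first question: *How accurately can a scalar equation predict every equilibrium of heterogeneous WDs?*

An exact prediction requires uniqueness. The standard sufficient condition adds up the influence of all $M-1$ rivals on a WD, which is very restrictive in a large cell. Hence our second question: *How strong can device-specific penalties be before uniqueness is lost?*

For independent WDs with continuous priors and nondecreasing penalties, our contributions are as follows.

- *Location of all equilibria:* Suppose that penalties grow at most $\lambda$ times as fast as the delay. The expected loads of any two equilibria differ by at most $z_\lambda\sqrt{M-1}/2+\lambda+1$, for an explicit $z_\lambda$. Each is within the same distance of a root computable by bisection. The coefficient $z_\lambda/2$ is optimal for the gap between equilibria.
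- *Square-root condition for uniqueness:* We give a condition on densities, penalty slopes and Fisher information that ensures uniqueness for all prices and caching decisions. In the model of [1], it reduces to a sharp density bound independent of $M$.
- *Exact critical slope:* For translates of a smooth prior with maximum density below $f^c$, the largest penalty slope that guarantees uniqueness is $(1+o(1))/(\Gamma\sqrt M)$. We give a formula for $\Gamma$ and evaluate it for logistic priors. For uniform priors the critical slope is only $O(1/M)$, so some smoothness is necessary.

Sections II and III present the model and the subgame. Section IV analyzes its equilibria, and Section V derives the critical slope. Section VI evaluates the bounds, and Section VII concludes.

### A. Related Work

Later work on MEC pricing has studied popularity-aware dynamic caching [2] and joint resource management in serverless systems [3]. These papers concentrate on the operator's optimization.

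Our subgame is a Bayesian version of a congestion game with player-specific costs [4]. For general games with logit responses, Cominetti et al. [5] and Bravo [6] proved uniqueness when one player's influence on another is $O(1/M)$. For identical players, asymmetric equilibria can be excluded by comparing two players [5], [7], and Theorem 1(d) follows that idea.

The closest work on heterogeneous players is by Espín-Sánchez et al. [8]. They rank firms by a strength index and give sufficient conditions for uniqueness in structured entry games, such as those with two groups of firms. Their payoffs need not be additive in the private value. We assume additivity, but let every player have an unrelated cost function.

Two ingredients of our proofs have earlier sources. Nonsingularity criteria for matrices with nearly constant off-diagonal rows appear in [9]. The smoothing effect of Bernoulli sums was used for approximate equilibria of anonymous games in [10]. To our knowledge, the square-root uniqueness condition and the two sharp constants are new.

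## II. System Model

### A. BS' Caching and Pricing Model

There are $M\ge2$ WDs and $N$ programs. Program $j$ has workload $L_j>0$, caching indicator $x_j\in\{0,1\}$ and price $\pi_j$ per CPU cycle. A task can be offloaded only if its program is cached. An unsubscripted $\pi$ denotes the usual constant.

### B. WDs' Private Information

WD $i$ requests program $j$ with probability $q_{ij}$. Its valuation is then $\theta_i=(\tau_i^l-\tau_i^u)/L_j$, where $\tau_i^l$ and $\tau_i^u$ are its local computing and uploading times. Given $j$, the valuation has a continuous distribution function $F_{ij}$. Private information is independent across WDs.

### C. Computation Model and Latency Penalties

Write $b=1/f^c$. If $m$ WDs offload, equal CPU sharing gives a delay of $bm$ per cycle. WD $i$ also incurs a latency penalty $e_{ij}(m)$, so its congestion cost per cycle is

$$d_{ij}(m)=bm+e_{ij}(m),\qquad 0\le e_{ij}(m+1)-e_{ij}(m)\le\eta_{ij}.\tag{2}$$

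Examples are the soft deadline $\eta_{ij}(m-m_0)^+$ and the saturating loss $\eta_{ij}\min\{m,m_0\}$. We extend $e_{ij}$ to the real line by linear interpolation, keeping it constant on either side of $[1,M]$.

Let $\eta\ge\max_{i,j}\eta_{ij}$ and $\lambda=\eta/b$. All distributions and cost functions are common knowledge. The model of [1] is the case $e_{ij}=0$, $q_{ij}=q_j$ and $F_{ij}=F$.

## III. Stage II Game Formulation under Incomplete Information

Local execution costs $\tau_i^l$, and offloading costs $\tau_i^u+L_j(\pi_j+d_{ij}(m))$. An equilibrium is a profile of possibly randomized strategies in which almost every type minimizes its expected cost. We identify strategies that agree almost surely.

Let $a_i$ be WD $i$'s offloading indicator and let $p_i=\mathbb E a_i$. We write $S_{-i}$, $S_{-ik}$ and $S_{-ikl}$ for the sum of the indicators with the listed WDs omitted. With $v(p)=p(1-p)$, the load has mean and variance

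$$\bar m(\mathbf p)=\sum_ip_i,\qquad V(\mathbf p)=\sum_iv(p_i).$$

The expected congestion cost of offloading is $D_{ij}(\mathbf p)=\mathbb E\,d_{ij}(1+S_{-i})$, which does not depend on $p_i$. Put $\xi_{ij}(n)=e_{ij}(n+2)-e_{ij}(n+1)\in[0,\eta_{ij}]$. Then

$$A_{ij,k}(\mathbf p):=\frac{\partial D_{ij}}{\partial p_k}=b+\mathbb E\,\xi_{ij}(S_{-ik}),\qquad k\ne i.\tag{3}$$

## IV. Analysis of All Offloading Equilibria in Stage II

We use two known results. For a sum $S$ of independent Bernoulli variables, let $\operatorname{pk}(S)=\max_n\Pr(S=n)$.

**Fact 1.** The mass function of $S$ is unimodal [11], and $\operatorname{pk}(S)\sqrt{\operatorname{Var}S}\le1/2$ [12].

**Fact 2.** Let $X$ be a sum of independent centered variables $X_k$, with total variance $\sigma^2>0$, and let $Z$ be standard normal. For every 1-Lipschitz function $g$, we have $|\mathbb Eg(X)-\mathbb Eg(\sigma Z)|\le\sum_k\mathbb E|X_k|^3/\sigma^2$ [13]. The bound is at most $1$ if all $|X_k|\le1$.

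Our first lemma rests on the observation that all rivals influence a given WD almost equally when the load variance is large.

***Lemma 4.1:*** Suppose $V(\mathbf p)>0$ and $\sum_ku_k\ge0$, and let $T=\sum_ku_k^+$. Whenever $u_i>0$,

$$-\sum_{k\ne i}A_{ij,k}(\mathbf p)u_k\le(b+\eta_{ij})u_i+\frac{\eta_{ij}T}{\sqrt{V(\mathbf p)}}.\tag{4}$$

*Proof.* Write $\nabla\xi(n)=\xi(n+1)-\xi(n)$. For distinct $i,k,l$, conditioning on $a_l$ and on $a_k$ in (3) gives

$$A_{ij,k}-A_{ij,l}=(p_l-p_k)\,\mathbb E\nabla\xi_{ij}(S_{-ikl}).\tag{5}$$

For a Bernoulli sum $S$, we have $\mathbb E\nabla\xi(S)=\sum_n\xi(n)[\Pr(S=n-1)-\Pr(S=n)]$. By unimodality, the positive brackets sum to $\operatorname{pk}(S)$ and the negative ones to $-\operatorname{pk}(S)$. Hence

$$|\mathbb E\nabla\xi_{ij}(S)|\le\eta_{ij}\operatorname{pk}(S).\tag{6}$$

Moreover, $\operatorname{pk}(S_{-ikl})\le V^{-1/2}$. This is trivial if $V\le1$. Otherwise it follows from Fact 1, since $\operatorname{Var}S_{-ikl}\ge V-3/4\ge V/4$.

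Let $\underline A=\min_{k\ne i}A_{ij,k}\in[0,b+\eta_{ij}]$. We have shown that $0\le A_{ij,k}-\underline A\le\eta_{ij}V^{-1/2}$. The left side of (4) is therefore at most

$$\underline A\Big(u_i-\sum_ku_k\Big)+\eta_{ij}V^{-1/2}\sum_k(-u_k)^+.$$

Since $\sum_ku_k\ge0$ and $\sum_k(-u_k)^+\le T$, the claim follows. ∎

The second lemma limits how much the mean load can rise without raising a WD's cost. Let $\psi(z)=\mathbb E(Z-z)^+$, and let $z_\lambda$ be the unique root of $z=\lambda\psi(z)$. Define

$$\sigma_M=\tfrac12\sqrt{M-1},\qquad B_M=z_\lambda\sigma_M+\lambda+1.$$

The function $\Lambda(\mu)=\mu-\lambda\sigma_M\psi(\mu/\sigma_M)$ has slope at least $1$ and vanishes at $z_\lambda\sigma_M$.

***Lemma 4.2:*** Let $Y,Y'$ be bounded random variables. Suppose that $Y'-Y$ is a constant plus a sum of $M-1$ independent variables, each with range in an interval of length $1$. If $\mathbb Ed_{ij}(Y')\le\mathbb Ed_{ij}(Y)$, then $\mathbb E(Y'-Y)\le z_\lambda\sigma_M+\lambda$.

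*Proof.* Let $\mu$ and $\sigma^2\le\sigma_M^2$ be the mean and variance of $Y'-Y$. By (2), $d_{ij}(y')-d_{ij}(y)\ge b(y'-y)-\eta(y-y')^+$. Taking expectations and using Fact 2,

$$\mu\le\lambda\,\mathbb E(Y-Y')^+\le\lambda\big[\mathbb E(\sigma Z-\mu)^++1\big]\le\lambda\big[\sigma_M\psi(\mu/\sigma_M)+1\big].$$

The middle step is trivial if $\sigma=0$. The last step holds because $\mathbb E(\sigma Z-\mu)^+$ is even and convex in $\sigma$. Thus $\Lambda(\mu)\le\lambda$, which gives the claim. ∎

For uniqueness, we need two measures of how concentrated a prior is. If $F_{ij}$ has density $f_{ij}$, let

$$\rho_{ij}=\operatorname*{ess\,sup}f_{ij},\qquad J_{ij}=\operatorname*{ess\,sup}_{0<F_{ij}<1}\frac{f_{ij}^2}{F_{ij}(1-F_{ij})}.$$

The quantity $J_{ij}$ is at most the Fisher information, which is $\int(f')^2/f$ for an absolutely continuous density $f$. Indeed, $f(t)$ is the covariance of $\mathbf 1\{\theta\le t\}$ and $f'(\theta)/f(\theta)$, so Cauchy–Schwarz applies. We also put $\gamma_i=\sum_jq_{ij}(b+\eta_{ij})\rho_{ij}$.

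***Theorem 1 (heterogeneous WDs):*** The following statements hold for all prices and caching decisions.

**(a)** An equilibrium exists. In every equilibrium, WD $i$ with a cached program $j$ offloads if and only if $\theta_i\ge\pi_j+\delta_{ij}$, where $\delta_{ij}=D_{ij}(\mathbf p)$.

**(b)** The equation

$$\Phi(m):=m-\sum_{i,j}x_jq_{ij}\big[1-F_{ij}(\pi_j+d_{ij}(m))\big]=0\tag{7}$$

has a unique root $m^*\in[0,M]$. Any two equilibria $\mathbf p,\mathbf p'$ satisfy

$$|\bar m(\mathbf p)-m^*|\le B_M,\qquad|\bar m(\mathbf p)-\bar m(\mathbf p')|\le B_M.$$

**(c)** Suppose that the priors have bounded densities, that $\gamma_i<1$ for all $i$, and that

$$\kappa:=\sum_{i=1}^M\frac{\sum_jq_{ij}\eta_{ij}^2J_{ij}}{(1-\gamma_i)^2}<1,\tag{8}$$

with the convention $0\cdot\infty=0$. Then the equilibrium is unique.

**(d)** If $q_{ij}$, $F_{ij}$ and $e_{ij}$ do not depend on $i$, there is exactly one symmetric equilibrium. If also the densities are bounded and all $\gamma_i<1$, there is no other equilibrium.

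*Proof.* **(a)** By independence, offloading saves $L_j(\theta_i-\pi_j-D_{ij}(\mathbf p))$ in expectation. Ties have probability zero, so every best response has the stated form. Equilibria therefore correspond to solutions of

$$p_i=\sum_jq_{ij}p_{ij},\qquad p_{ij}=x_j\big[1-F_{ij}(\pi_j+D_{ij}(\mathbf p))\big].\tag{9}$$

A solution exists by Brouwer's theorem on $[0,1]^M$.

**(b)** The function $\Phi$ is continuous and strictly increasing, and $\Phi(0)\le0\le\Phi(M)$. This gives $m^*$.

If $\bar m(\mathbf p)>m^*$, comparison of (7) and (9) gives a pair $(i,j)$ with $D_{ij}(\mathbf p)<d_{ij}(m^*)$. Apply Lemma 4.2 with $Y'=1+S_{-i}$ and $Y=m^*$. If $\bar m(\mathbf p)<m^*$, the opposite inequality holds for some pair, and we exchange $Y$ and $Y'$. In both cases the first bound follows from $|\mathbb E(1+S_{-i})-\bar m(\mathbf p)|\le1$.

If $\bar m(\mathbf p')>\bar m(\mathbf p)$, some pair has $p'_{ij}>p_{ij}$, and hence $D_{ij}(\mathbf p')<D_{ij}(\mathbf p)$. Using independent uniform variables $\zeta_k$ on $[0,1]$, set $a_k=\mathbf 1\{\zeta_k\le p_k\}$ and $a'_k=\mathbf 1\{\zeta_k\le p'_k\}$. The differences $a'_k-a_k$ are independent, and each has range in $\{0,1\}$ or in $\{-1,0\}$. Lemma 4.2 with $Y'=1+S'_{-i}$ and $Y=1+S_{-i}$ gives

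$$\bar m(\mathbf p')-\bar m(\mathbf p)-(p'_i-p_i)\le z_\lambda\sigma_M+\lambda,$$

which proves the second bound.

**(c)** Suppose that $\mathbf p\ne\mathbf p'$ both solve (9). Put $u_i=p'_i-p_i$ and $u_{ij}=p'_{ij}-p_{ij}$. After exchanging the solutions if necessary, $\sum_iu_i\ge0$ and $T=\sum_iu_i^+>0$. For $0<t<1$, define

$$V_t=V(\mathbf p+t\mathbf u),\qquad v_{ij,t}=v(p_{ij}+tu_{ij}),\qquad I=\int_0^1V_t^{-1/2}\,dt.$$

The integral is finite because $V_t\ge t(1-t)\sum_iu_i^2$. Concavity of $v$ gives $\sum_{i,j}q_{ij}v_{ij,t}\le V_t$.

Call $(i,j)$ *active* if $u_i>0$ and $u_{ij}>0$. For an active pair, integrating (4) along the segment gives

$$0<\delta_{ij}-\delta'_{ij}\le(b+\eta_{ij})u_i+\eta_{ij}TI.\tag{10}$$

Set $\nu_{ij}=(\int_0^1v_{ij,t}^{-1/2}dt)^{-1}$ for active pairs and $\nu_{ij}=0$ otherwise. For an active pair, the substitution $y=1-F_{ij}(\theta)$ shows that

$$\frac{u_{ij}}{\nu_{ij}}=\int_{p_{ij}}^{p'_{ij}}\frac{dy}{\sqrt{y(1-y)}}\le\sqrt{J_{ij}}\,(\delta_{ij}-\delta'_{ij}).$$

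Thus the ratio $u_{ij}/(\delta_{ij}-\delta'_{ij})$ is at most $\sqrt{J_{ij}}\,\nu_{ij}$. It is also at most $\rho_{ij}$. Multiplying (10) by this ratio yields

$$u_{ij}\le(b+\eta_{ij})\rho_{ij}u_i+TI\,\eta_{ij}\sqrt{J_{ij}}\,\nu_{ij}.$$

When $u_i>0$, it is at most the sum of $q_{ij}u_{ij}$ over the active pairs of WD $i$. Hence

$$u_i\le\frac{TI}{1-\gamma_i}\sum_jq_{ij}\eta_{ij}\sqrt{J_{ij}}\,\nu_{ij}.$$

Summing over these $i$, dividing by $T$ and applying Cauchy–Schwarz, we obtain

$$1\le\kappa\,I^2\sum_{i,j}q_{ij}\nu_{ij}^2.\tag{11}$$

For an active pair, Hölder's inequality gives

$$I=\int_0^1\big(v_{ij,t}^{-1/2}\big)^{2/3}\big(v_{ij,t}V_t^{-3/2}\big)^{1/3}dt\le\nu_{ij}^{-2/3}\Big(\int_0^1v_{ij,t}V_t^{-3/2}dt\Big)^{1/3}.$$

Consequently,

$$I^3\sum_{i,j}q_{ij}\nu_{ij}^2\le\int_0^1V_t^{-3/2}\sum_{i,j}q_{ij}v_{ij,t}\,dt\le I.$$

Now (11) gives $\kappa\ge1$, contrary to (8).

**(d)** On profiles $(p,\dots,p)$, the system (9) equates $p$ with a continuous nonincreasing function from $[0,1]$ to itself. It has exactly one solution.

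If an equilibrium has $p_k>p_i$, then

$$\delta_{ij}-\delta_{kj}=(p_k-p_i)\big(b+\mathbb E\xi_{ij}(S_{-ik})\big).$$

By (9), $p_k-p_i\le\gamma_i(p_k-p_i)$, which is impossible when $\gamma_i<1$. ∎

Part (b) lets the BS locate the expected load of every equilibrium by one bisection search. Part (c) does not use $b>0$, so it also covers arbitrary nondecreasing costs $d_{ij}=e_{ij}$. We next specialize the theorem to the original model.

***Corollary 4.1:*** In the model of [1], the unique symmetric equilibrium is given by (1), and every equilibrium satisfies $|\delta_{ij}-\delta^*|\le1/f^c$. If $F$ has a density with $\operatorname{ess\,sup}f<f^c$, there is no other equilibrium. For every $M\ge2$, uniqueness can fail when $\operatorname{ess\,sup}f=f^c$.

*Proof.* Here $1-G(\delta)=\sum_jx_jq_j[1-F(\pi_j+\delta)]$, and $\delta_{ij}$ equals $\delta_i=b(1+\bar m(\mathbf p)-p_i)$. Theorem 1(d) gives (1) and the uniqueness statement.

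In any equilibrium, $|\delta_i-\delta_k|\le b$. If all $\delta_i>\delta^*$, then all $p_i\le1-G(\delta^*)$, which forces $\delta_i\le\delta^*$. Similarly, the $\delta_i$ cannot all be below $\delta^*$. Hence $\min_i\delta_i\le\delta^*\le\max_i\delta_i$, and the bound follows.

Finally, take one cached program with $\theta_i-\pi_1$ uniform on $[b,2b]$. It is an equilibrium for any one WD to offload always and for the others never to offload. ∎

Without penalties, $B_M=1$ for arbitrary priors. With penalties, the growth of $B_M$ is unavoidable.

***Proposition 4.1:*** Fix $\lambda>0$. For all sufficiently large $M$, there is a game with one program, uniform priors and penalty slopes at most $\lambda b$ that has two equilibria whose expected loads differ by at least $B_M-2\lambda-3/2$.

*Proof.* See Appendix A. ∎

## V. Critical Penalty Slope for a Unique Equilibrium

### A. Smooth Distributions of $\theta_i$

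Fix $b>0$ and a distribution $F$. Let $\mathcal G_M(F,\eta)$ be the class of games with $M$ WDs and one cached program, in which the priors are arbitrary translates of $F$ and all penalty increments lie in $[0,\eta]$. We drop the program index and define

$$\eta_M(F)=\sup\{\eta\ge0:\text{ every game in }\mathcal G_M(F,\eta)\text{ has a unique equilibrium}\}.$$

***Assumption 1 (smooth prior):*** The density $f$ is continuous on $\mathbb R$, is positive wherever $0<F<1$, and satisfies $\max f<f^c$. Moreover, $f^2/(F(1-F))\to0$ at both ends of the support.

Finite Fisher information implies the last requirement, since $f(t)^2\le F(t)\int_{-\infty}^t(f')^2/f$, and likewise in the upper tail. Normal and logistic priors with $\max f<f^c$ therefore qualify.

For $0<p<1$, let

$$\varrho(p)=f(F^{-1}(1-p)),\qquad r(p)=\frac{\varrho(p)}{1-b\varrho(p)}.$$

Both functions extend continuously by zero at the endpoints. Define

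$$K(\alpha,p,p')=\Big(\frac1{\alpha r(p)}+\frac1{(1-\alpha)r(p')}\Big)\sqrt{\alpha v(p)+(1-\alpha)v(p')},$$

$$\Gamma_0=\sup_{\alpha,p,p'\in(0,1)}\frac{|p-p'|}{K(\alpha,p,p')},\qquad\Gamma=\sqrt{\frac2\pi}\,\Gamma_0.\tag{12}$$

We have $0<\Gamma<\infty$, because $K\ge\sqrt{v(p)}/r(p)$ is bounded away from zero.

***Theorem 2 (critical slope):*** Under Assumption 1,

$$\lim_{M\to\infty}\sqrt M\,\eta_M(F)=\frac1\Gamma.$$

The proof uses two further standard facts.

**Fact 3.** For Bernoulli sums, $\operatorname{pk}(S)\sqrt{2\pi\operatorname{Var}S}\to1$ uniformly as $\operatorname{Var}S\to\infty$. The lower bound follows from the central limit theorem. The upper bound follows from the Fourier estimate $\operatorname{pk}(S)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-(1-\cos t)\operatorname{Var}S}dt$.

**Fact 4.** If $H:\mathbb R^n\to\mathbb R^n$ is continuous and $H(\mathbf y)-\mathbf y$ is bounded, then $H$ has Brouwer degree $1$ on large balls [14]. Hence, if $H$ is $C^1$ and $\det H'$ never vanishes, it has exactly one zero. If instead $H$ is $C^1$ near a zero at which $\det H'<0$, it has another zero.

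*Proof of Theorem 2.* Let $\eta=c/\sqrt M$ with $c>0$ fixed. Steps 1–3 show that multiple equilibria for infinitely many $M$ force $c\Gamma\ge1$. Step 4 constructs multiple equilibria for all large $M$ when $c\Gamma>1$. Since the classes $\mathcal G_M(F,\eta)$ increase with $\eta$, this proves the theorem. All error terms are uniform over the WDs.

*Step 1: A singular profile with large variance.* Let $\mathbf p(\boldsymbol\delta)$ be the offloading probabilities under thresholds $\boldsymbol\delta$. Equilibria are the zeros of the $C^1$ map $H(\boldsymbol\delta)=\boldsymbol\delta-\mathbf D(\mathbf p(\boldsymbol\delta))$. Its Jacobian is $\mathrm{Id}+A\operatorname{diag}(\varrho_i)$, where $\varrho_i=\varrho(p_i)$ and $A$ has zero diagonal and off-diagonal entries (3).

If there are multiple equilibria, Fact 4 shows that this Jacobian is singular somewhere. So is $\mathrm{Id}+\operatorname{diag}(\varrho_i)A$, which has the same determinant. Hence there are $\mathbf p$ and $\mathbf u$ such that

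$$u_i=-\varrho_i\sum_{k\ne i}A_{ik}u_k,\qquad\sum_i|u_i|=1,\qquad U:=\sum_iu_i\ge0.\tag{13}$$

Some $\varrho_i$ is positive, so $V>0$. For large $M$, we have $(b+\eta)\max f\le\bar\gamma$ for a constant $\bar\gamma<1$. Applying (4) to (13) and summing over $u_i>0$ gives

$$(1-\bar\gamma)\sqrt V\le\eta\sum_i\varrho_i.$$

By Assumption 1, for every $\varepsilon>0$ there is $C_\varepsilon$ with $\varrho\le\varepsilon\sqrt v+C_\varepsilon v$. Therefore $1-\bar\gamma\le c\varepsilon+cC_\varepsilon\sqrt{V/M}$. Choosing $\varepsilon$ small shows that $V/M$ is bounded away from zero.

*Step 2: Expansion of the null vector.* Let $\bar\xi_i=\mathbb E\xi_i(S_{-i})\in[0,\eta]$ and $h_i=\mathbb E\nabla\xi_i(S_{-i})$. By (6) and Fact 3,

$$h:=\max_i|h_i|\le\frac{(1+o(1))\,\eta}{\sqrt{2\pi V}}=O(M^{-1}).\tag{14}$$

Conditioning on $a_k$ in both $\bar\xi_i$ and $h_i$ gives

$$A_{ik}=b+\bar\xi_i-p_kh_i+p_k^2\,\mathbb E\nabla^2\xi_i(S_{-ik}).$$

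Split $S_{-ik}$ into independent Bernoulli sums $S'$ and $S''$, each of variance at least $(V-1)/2$. Summation by parts in each variable gives

$$|\mathbb E\nabla^2\xi_i(S'+S'')|\le4\eta\operatorname{pk}(S')\operatorname{pk}(S'')=O(M^{-3/2}).$$

With $W=\sum_kp_ku_k\in[-1,1]$, equation (13) becomes

$$\big[1-\varrho_i(b+\bar\xi_i-p_ih_i)\big]u_i=\varrho_i\big[h_iW-(b+\bar\xi_i)U+O(M^{-3/2})\big].$$

The left bracket is $1-b\varrho_i+O(M^{-1/2})$, which is positive and bounded away from zero. Taking an index with $u_i>0$ shows that $U=O(M^{-1})$. Writing $r_i=r(p_i)$ and $y_i=h_iW-bU$, we conclude that

$$u_i=r_iy_i+O(M^{-3/2})\quad\text{for all }i.\tag{15}$$

*Step 3: Reduction to pairs of WDs.* By (13) and (15), both $\sum_ir_iy_i^+$ and $\sum_ir_i(-y_i)^+$ equal $1/2+o(1)$, and $\sum_ir_iy_ip_i=W+o(1)$. The $y_i$ take both signs and lie in an interval of length $\ell=2h|W|$. Thus $1/2+o(1)\le M\ell\max r$, and (14) shows that $|W|$ is bounded away from zero.

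Shrink all positive $y_i$, or all negative $y_i$, by a factor $1-o(1)$ so that the two sums have a common value $Q$. The range of the $y_i$ is still at most $\ell$, and $\sum_ir_iy_ip_i$ is still $W+o(1)$.

Put $g_i=r_i|y_i|$. For a pair with $r_iy_i>0>r_ky_k$, choose $\alpha=g_k/(g_i+g_k)$. Then

$$\frac1{\alpha r_i}+\frac1{(1-\alpha)r_k}=\frac{(g_i+g_k)(y_i-y_k)}{g_ig_k}\le\frac{\ell(g_i+g_k)}{g_ig_k}.$$

Definition (12) now gives

$$g_ig_k|p_i-p_k|\le\ell\,\Gamma_0\sqrt{(g_i+g_k)\big(g_kv(p_i)+g_iv(p_k)\big)}.$$

Summed over all such pairs, the two factors under the root total at most $QM$ and $QV$, respectively. The terms $g_ig_k(p_i-p_k)$ total $Q\sum_ir_iy_ip_i$. Cauchy–Schwarz and (14) yield

$$|W|-o(1)\le\ell\,\Gamma_0\sqrt{MV}\le(1+o(1))\,c\,\Gamma\,|W|.$$

Hence $c\Gamma\ge1$.

*Step 4: A matching construction.* Suppose $c\Gamma>1$. Choose $\alpha$ and $p_1>p_2$ in $(0,1)$ such that, with $\bar v=\alpha v(p_1)+(1-\alpha)v(p_2)$,

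$$\frac1{\alpha r(p_1)}+\frac1{(1-\alpha)r(p_2)}<\frac{2c(p_1-p_2)}{\sqrt{2\pi\bar v}}.\tag{16}$$

Form groups of $n_1=\lfloor\alpha M\rfloor$ and $n_2=M-n_1$ WDs, which offload with probabilities $p_1$ and $p_2$. Subscripts now refer to groups. Let $S_g$ be the load with two WDs of group $g$ and one WD of the other group omitted, and let $k_g$ be a mode of $S_g$. Assign the penalties

$$e_1(m)=\eta\,(m-k_1-2)^+,\qquad e_2(m)=\eta\min\{m,k_2+2\}.\tag{17}$$

Translate each group's prior so that the chosen profile solves (9). Let $A_{gg'}$ be the influence (3) on a WD of group $g$ of a rival in group $g'$. By (5),

$$A_{12}=A_{11}+\chi_1,\qquad A_{21}=A_{22}+\chi_2,\qquad\chi_g=\eta(p_1-p_2)\operatorname{pk}(S_g).$$

Restrict $H$ to thresholds that are constant within each group. This gives a map on $\mathbb R^2$ whose zeros are equilibria of the full game. At the chosen zero, divide column $g$ of its Jacobian by $n_g\varrho(p_g)>0$. The determinant becomes

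$$(A_{11}+w_1)(A_{22}+w_2)-(A_{11}+\chi_1)(A_{22}+\chi_2),\qquad w_g=\frac{1/\varrho(p_g)-A_{gg}}{n_g}.\tag{18}$$

Since $A_{gg}=b+O(M^{-1/2})$ and $w_g,\chi_g=O(M^{-1})$, this equals

$$b(w_1+w_2-\chi_1-\chi_2)+O(M^{-3/2}).$$

Now $M(w_1+w_2)$ tends to the left side of (16). By Fact 3, $M(\chi_1+\chi_2)$ tends to its right side. The determinant is thus negative for large $M$, and Fact 4 gives a second equilibrium. ∎

The proof shows that two groups are asymptotically the worst case. One has a soft deadline and the other a saturating loss, with both breakpoints near the most likely load.

### B. Logistic and Uniform Distributions of $\theta_i$

***Proposition 5.1:*** If $F(\theta)=1/(1+e^{-\theta/s})$ with $4sf^c>1$, then

$$\eta_M(F)=(1+o(1))\,8s\sqrt{\frac{2\pi}{M}\Big(1-\frac1{4sf^c}\Big)}.$$

*Proof.* See Appendix B. ∎

***Proposition 5.2:*** If $F$ is uniform on an interval of length $R>1/f^c$ and $M\ge4$, then

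$$\eta_M(F)\le\frac{R-1/f^c}{\lfloor M/2\rfloor}.$$

*Proof.* See Appendix C. ∎

These propositions lead to two observations.

- For logistic priors, the leading constant vanishes as the maximum density $1/(4s)$ approaches $f^c$, the boundary in Corollary 4.1.
- Uniform priors have $J=\infty$ and violate the square-root law. Such WDs remain sensitive to cost even when their decisions are nearly certain, so the load may fluctuate too little to smooth the penalties.

## VI. Numerical Results

We evaluate the bounds for one program, normal priors with standard deviation $\sigma$ and arbitrary means, and $\lambda=1$. Here $\rho=1/(\sigma\sqrt{2\pi})$, $J\le\sigma^{-2}$ and $z_1\approx0.276$.

The best-response map is a contraction in the maximum norm if $(M-1)(b+\eta)\rho<1$, that is, if $\sigma f^c>(M-1)\sqrt{2/\pi}$. Theorem 1(c) needs only $\sigma f^c>\sqrt M+\sqrt{2/\pi}$. The table gives rounded values. Its last column holds for arbitrary continuous priors.

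| $M$ | Required $\sigma f^c$, contraction | Required $\sigma f^c$, Theorem 1(c) | Load bound $B_M$ |
|---|---|---|---|
| 100 | 79 | 10.8 | 3.4 |
| 1,000 | 797 | 32.4 | 6.4 |
| 10,000 | 7,978 | 100.8 | 15.8 |

## VII. Conclusions

We have extended the threshold theorem of [1] to all equilibria of independent, heterogeneous WDs with nondecreasing latency penalties. For a fixed relative slope $\lambda$, the worst-case gap between equilibrium expected loads is $z_\lambda\sqrt M/2+O(1)$. Under Assumption 1, the critical slope for uniqueness is asymptotic to $1/(\Gamma\sqrt M)$. Correlated private information, and the efficient computation of exact thresholds for heterogeneous WDs, are not covered by these results.

## Appendix A: Proof of Proposition 4.1

Let $k$ be the largest integer for which $\mu=k-1-(M-1)/2$ is less than $z_\lambda\sigma_M-\lambda$. For large $M$, we have $\mu>0$ and $k<M$. Give WDs $1,\dots,k$ the penalty $\lambda b(m-k)^+$, and give the others no penalty.

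Let $\mathbf p=(1/2,\dots,1/2)$. Let $\mathbf p'$ equal $1$ in the first $k$ coordinates and $0$ elsewhere. Write $\delta_i=D_i(\mathbf p)$ and $\delta'_i=D_i(\mathbf p')$. For $i\le k$, Fact 2 and the inequality $\Lambda(\mu)<-\lambda$ give

$$\delta_i-\delta'_i=-b\mu+\lambda b\,\mathbb E_{\mathbf p}\Big(S_{-i}-\frac{M-1}2-\mu\Big)^+\ge-b\big(\Lambda(\mu)+\lambda\big)>0.$$

For $i>k$, we have $\delta'_i-\delta_i=b(\mu+1)>0$.

Let $\theta_i-\pi_1$ be uniform on the interval with midpoint $\delta_i$ and one endpoint $\delta'_i$. Both profiles then solve (9). Their expected loads differ by

$$k-\frac M2=\mu+\frac12\ge z_\lambda\sigma_M-\lambda-\frac12=B_M-2\lambda-\frac32.\qquad∎$$

## Appendix B: Proof of Proposition 5.1

Here $\varrho=v/s$ and $r=v/(s-bv)$. Let $\beta=1-b/(4s)>0$, and use primes for values at $p'$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give

$$K^2\ge\frac4{rr'}\Big(\frac v{1-\alpha}+\frac{v'}\alpha\Big)\ge\frac{4(\sqrt v+\sqrt{v'})^2}{rr'}\ge\frac{16\sqrt{vv'}}{rr'}.$$

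Substitute $p=(1+\sin t_1)/2$ and $p'=(1-\sin t_2)/2$, with $|t_1|,|t_2|<\pi/2$. Then

$$\frac{(p-p')^2}{K^2}\le\frac{(\sin t_1+\sin t_2)^2\cos t_1\cos t_2}{256s^2(\sin^2t_1+\beta\cos^2t_1)(\sin^2t_2+\beta\cos^2t_2)}.$$

With $t=(t_1+t_2)/2$, the numerator is at most $4\sin^2t\cos^2t=\sin^2(t_1+t_2)$. By Cauchy–Schwarz, the denominator is at least $256s^2\beta\sin^2(t_1+t_2)$. All these inequalities are equalities when $\alpha=1/2$ and $t_1=t_2=\arctan\sqrt\beta$. Hence $\Gamma_0=1/(16s\sqrt\beta)$, and Theorem 2 gives the result. ∎

## Appendix C: Proof of Proposition 5.2

Use the two-group construction with $n_1=\lfloor M/2\rfloor$ and $n_2=\lceil M/2\rceil$, and take $k_1=n_1-2$ and $k_2=n_1-1$ in (17). For $p_1,p_2\in(0,1)$, the restricted map $H$ is continuous, and it is $C^1$ near the chosen zero with $\varrho=1/R$.

As $p_1\to1$ and $p_2\to0$, equation (3) gives $A_{11},A_{22}\to b$ and $A_{12},A_{21}\to b+\eta$. The normalized determinant $(A_{11}+w_1)(A_{22}+w_2)-A_{12}A_{21}$ from (18) tends to

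$$\Big(b+\frac{R-b}{n_1}\Big)\Big(b+\frac{R-b}{n_2}\Big)-(b+\eta)^2.$$

This is negative if $\eta>(R-b)/\lfloor M/2\rfloor$. For $(p_1,p_2)$ close enough to $(1,0)$, Fact 4 gives a second equilibrium. ∎
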